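# Posterior sampling for sparsity-promoting Bayesian linear inverse problems with a near-optimal number of forward solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-promoting hierarchical models lead to high-dimensional posteriors that can be multimodal. We ask how many applications of the forward operator and its adjoint are needed to sample them, and prove two results. (1) *Upper bound:* For every prior and forward operator, with the noise variance unknown, a posterior sample can be drawn with a number of applications that is linear, up to logarithms, in the expected information gain. The error is measured in total variation, on average over data from the model. The bound involves neither the number of unknowns nor the number of observations, and it requires no convexity or incoherence. (2) *Lower bound:* The linear dependence cannot be improved, even for a conditionally Gaussian prior whose priorconditioned least squares problems all have bounded condition number. Computations that do not involve the forward operator are not counted.

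**Keywords.** Bayesian inverse problems, hierarchical priors, posterior sampling, matrix-vector complexity, mutual information

## 1. Introduction

Many imaging tasks require inferring $x\in\mathbb R^N$ from data
$$y=Fx+e\in\mathbb R^M,\qquad e\sim\mathcal N(0,\nu I_M). \tag{1.1}$$
Often $F$ is available only through products with $F$ and $F^T$, and each product requires solving a differential equation. The number of products is then the standard measure of cost.

Conditionally Gaussian priors with generalized gamma hyper-priors [2] express the belief that a transform $Rx$ is sparse. Lindbloom, Glaubitz, and Gelb [1] extended their maximum a posteriori (MAP) estimation to transforms with nontrivial kernels and to unknown $\nu$. They used priorconditioning to reduce the number of products. They leave open how to explore the full posterior, and suggest that priorconditioning may help there as well.

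Practical Markov chain samplers for such models exist [3, 4, 5], but to our knowledge without a general bound on the number of products. Provable samplers for spike-and-slab priors need random or incoherent $F$ [6, 7]. For Gaussian priors, low-rank approximation ties the cost to the number of directions informed by the data [8]. Its certified non-Gaussian extension assumes a logarithmic Sobolev inequality for the prior [9].

The closest methods to ours replace the misfit by a random sketch. Their guarantees require a sketch size that grows with $N$ [10], or involve exponential moments of the misfit [11]. For arbitrary priors and operators, we know of two dependable options. One is to assemble $F$, using $\min(M,N)$ products. The other is importance sampling from the prior, whose cost is exponential in the information gain [12]. Sharp matrix-vector complexities are known for matrix games, linear systems, and Gaussian sampling [13, 14, 15], all of which are convex problems.

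### Arbitrary priors and unknown noise variances

Let $\mathcal I$ bound the mutual information between $x$ and $y$ given $\nu$, also called the expected information gain. We show that $\mathcal I$ products suffice, up to logarithms, to draw a posterior sample with any fixed accuracy. This is an exponential improvement over importance sampling. It covers the model of [1] in both its convex and nonconvex regimes.

The unknown noise variance helps the analysis. Our sampler needs the estimation error to vary regularly with the noise level, and a hyper-prior on $\nu$ ensures this with high probability.

### Limits of priorconditioning

We also give a conditionally Gaussian model in which every sampler needs a constant multiple of $\mathcal I$ products. In this model, each conditional least squares problem has bounded condition number after priorconditioning. Hence fast conditional solves do not in general yield a fast hierarchical sampler.

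### Outline

Section 2 describes the model and the cost measure. Section 3 presents the sampler and the main results, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1. Notation and nomenclature

Vector norms are Euclidean. We write $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\mathbb E[Z;\mathcal S]$ for $\mathbb E[Z1_{\mathcal S}]$. The letter $C$ denotes absolute constants whose values may change.

We use the Gibbs variational principle,
$$\log\int e^g\,dp=\sup_q\Big\{\int g\,dq-\mathrm{KL}(q\|p)\Big\}.$$
We also use Ville's inequality: a nonnegative supermartingale ever exceeds $\kappa$ times its initial value with probability at most $1/\kappa$.

### 2.2. The hierarchical Bayesian model

Let $R\in\mathbb R^{K\times N}$ satisfy $\ker F\cap\ker R=\{0\}$. The model of [1] combines (1.1) with
$$\pi(x,\theta)\propto\prod_{i=1}^K\theta_i^{\,r\beta-3/2}\exp\Big(-\frac{[Rx]_i^2}{2\theta_i}-\Big(\frac{\theta_i}{\vartheta_i}\Big)^r\Big),\qquad \nu\sim\mathrm{GG}(\tilde r,\tilde\beta,\tilde\vartheta). \tag{2.1}$$
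Here $\nu$ is independent of $(x,\theta)$ and has density proportional to $\nu^{\tilde r\tilde\beta-1}e^{-(\nu/\tilde\vartheta)^{\tilde r}}$. The density of $\log\nu$ is unimodal and, by Stirling's bound, at most $|\tilde r|\tilde\beta^{1/2}$.

We assume that $\pi$ is integrable when $x$ is restricted to $\ker(R)^\perp$. This holds if $r<0$ or $r\beta>1/2$, since integrating out each $\theta_i$ then gives a bounded, integrable factor.

The prior is flat along $\ker R$. As in [1], let the columns of $W$ be a basis of this kernel, and compute $FW$. Integrating out the kernel component leaves a problem of the form (1.1) with a proper prior. Its unknown lies in $\ker(R)^\perp$, and its data and operator are projected onto $\operatorname{col}(FW)^\perp$. We call this the *reduced problem*.

### 2.3. Samplers and their cost

A *sampler* is a randomized algorithm that knows $y$ and the priors, and accesses $F$ only through products $Fz$ and $F^Tu$. Its *cost* is the number of products. All other computation is free, including drawing from explicitly specified distributions. The *error* of its output $\hat x$ is
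$$\mathbb E_y\,\big\|\operatorname{Law}(\hat x\mid y)-\operatorname{Law}(x\mid y)\big\|_{\rm TV},$$
where $F$ is fixed and $y$ is generated by the model.

### 2.4. Existing results on Gaussian observations

Let $X$ be a random vector, let $B$ be an independent Brownian motion, and set $Y_t=tX+B_t$. Define
$$\hat X_t=\mathbb E[X\mid Y_t],\qquad \mu(t)=\mathbb E\|X-\hat X_t\|^2,\qquad I(t)=I(X;Y_t),$$
and assume $I(t)<\infty$. The value $Y_t$ is sufficient for the path up to time $t$. For $0<t<t'$, we have [16, 17]
$$I(t')-I(t)=\tfrac12\int_t^{t'}\mu(s)\,ds,\qquad \mathbb E\|\hat X_{t'}-\hat X_t\|^2=\mu(t)-\mu(t'),\qquad t\mu(t)\le2I(t). \tag{2.2}$$
No moments of $X$ are needed. The two identities can be applied conditionally on $Y_t$, when $X$ has Gaussian tails. The inequality follows because $\mu$ is nonincreasing.

If $\mathbb E\|X\|^2<\infty$, the *innovation process* $Y_t-\int_0^t\hat X_s\,ds$ is a Brownian motion [18]. Moreover, $Y_h$ has density $L(u)=\mathbb E\,e^{\langle u,X\rangle-h\|X\|^2/2}$ with respect to $\mathcal N(0,hI_M)$, and
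$$\mathbb E\log L(Y_h)=\tfrac h2\mathbb E\|X\|^2-I(h)=\tfrac12\int_0^h\mathbb E\|\hat X_s\|^2ds. \tag{2.3}$$
Since $\mathbb E[1/L(Y_h)]=1$, replacing $\log L$ by its positive part increases this expectation by at most one.

Finally, let $X'$ be a posterior draw given $Y_t$. Taking $q=\operatorname{Law}(X'\mid X)$ in the variational principle gives
$$\mathbb E\Big[-\log\int e^{-t\|u-X\|^2}\,\mathbb P(X\in du)\Big]\le I(t)+2t\mu(t)\le5I(t). \tag{2.4}$$

## 3. Sampling at the cost of the information gain

### 3.1. The main result

**Theorem 3.1.** *Consider (1.1) with any probability distribution $\pi$ as the prior of $x$. Let $\nu$ be unknown and independent of $x$, and let $\log\nu$ have a unimodal density bounded by $b\ge1$. Suppose we are given $\varepsilon\in(0,1/2)$ and $\mathcal I,S\ge2$ such that*
$$I(x;y\mid\nu)\le\mathcal I,\qquad \mathbb P(\|Fx\|^2>S\nu)\le\varepsilon .$$
*Then there is a sampler with error at most $C\varepsilon$ and cost at most*
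$$\mathcal I\,\Big(\frac{b\log(S\mathcal I)}{\varepsilon}\Big)^{C}.$$

*Proof.* See Appendix B. ∎

**Corollary 3.2.** *For the model (2.1), let $\mathcal I$ and $S$ refer to the reduced problem, and let $b=\max(1,|\tilde r|\tilde\beta^{1/2})$. The joint posterior of $(x,\theta,\nu)$ can be sampled with the same error, using $\dim\ker R+1$ additional products.*

*Proof.* Compute $FW$ and apply Theorem 3.1 to the reduced problem. Once $F$ has been applied to the output, the conditional law of $\theta$, $\nu$, and the kernel component is explicit. ∎

**Remark 3.3 (Size of the information gain).** For fixed $\nu$, we have
$$I(x;y)\le\tfrac12\log\det\big(I_M+F\operatorname{Cov}(x)F^T/\nu\big).$$
The information gain is also at most the entropy of any quantization $x_{\rm q}$ of $x$, plus $\mathbb E\|F(x-x_{\rm q})\|^2/(2\nu)$. Thus both smoothing by $F$ and compressibility of $x$ reduce the cost.

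### 3.2. The sampler for a known noise variance

We first treat known $\nu$, and rescale so that $y=Ax+\mathcal N(0,I_M)$. Put $X=Ax$. Adding an independent Brownian bridge to $sy$, for $0\le s\le1$, produces the process $Y_s$ of Section 2.4 with $Y_1=y$. This is the observation process of stochastic localization [19]. Let $p_s$ be the posterior of $x$ given $Y_s$, so that the target is $p_1$.

Given $H\ge1$, $D\ge16H^2$, $S\ge2$, and $\varepsilon\in(0,1/2)$, set
$$\ell=\lceil\log_2(SD)\rceil,\quad \kappa=C_0H\ell^2/\varepsilon,\quad \tau=200\kappa D,\quad \rho=32\tau,\quad m=\lceil\kappa^6D\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

#### The surrogate posteriors

Fix a *center* $\bar z\in\mathbb R^N$, and write $c=A\bar z$ and $v=v(z)=Az-c$. Then
$$p_s(dz)\propto e^{\langle Y_s-sc,\,v\rangle}\,e^{-s\|v\|^2/2}\,\pi(dz).$$
One adjoint product determines the first factor for all $z$. For the second factor we use the identity behind random Fourier features [20],
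$$\mathbb E\cos(\sqrt a\,\langle g,v\rangle)=e^{-a\|v\|^2/2},\qquad g\sim\mathcal N(0,I_M).$$
To keep weights nonnegative, let $f(u)=\cos u$ for $|u|\le\pi/2$ and $f(u)=0$ otherwise.

A *stage* consists of a start time $t$, a length $h\le t$, and independent standard Gaussian *probes* $g_i,g_i',g_i''\in\mathbb R^M$ for $1\le i\le m$. With $\eta=h/m$ and $s_j=t+j\eta$, define
$$w_j(z)=e^{\langle Y_{s_j}-s_jc,\,v\rangle}\prod_{i=1}^mf\big(\sqrt{t/m}\,\langle g_i,v\rangle\big)\prod_{i=1}^jf\big(\sqrt\eta\,\langle g_i',v\rangle\big),$$
$$\Omega_j=\Big\{z:\ \frac tm\sum_{i=1}^m\langle g_i'',v\rangle^2\le2\rho,\quad \langle Y_{s_j}-s_jc,v\rangle\le\frac m{20}\Big\}.$$
We call the first condition the *norm test*. The $j$th *surrogate posterior* is proportional to $1_{\Omega_j}w_j\pi$. If this measure vanishes, we use the point mass at $\bar z$.

One forward product and $4m$ adjoint products determine all surrogates with $j<m$. Each is the prior times a log-concave function of $O(m)$ known linear functionals.

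#### Updating the center

As in pseudo-marginal methods [21], $w_j$ is a nearly unbiased estimate of the likelihood. An individual surrogate can be far from the posterior. However, a draw from it has nearly the correct law, averaged over the probes, if its normalizing constant concentrates.

Concentration depends on the *overlap* $\langle v,v'\rangle$ of two posterior draws, and so requires $c$ to be close to the posterior mean. We therefore improve the center in stages. Recentering a sketch also underlies the iterative Hessian sketch for convex least squares [22]. Here its success rests on the link between prediction and mismatched estimation [23].

Let $t_k=2^{k-1}$ for $k\le0$ and $t_k=1-2^{-k-1}$ for $k\ge0$, and put $h_k=t_{k+1}-t_k$. Let $k_0=-\lceil\log_2S\rceil$, and let $k_1\ge0$ be the largest $k$ with $h_k\ge H/\sqrt D$.

**Algorithm 1 (Recentered sketching sampler).**

1. Generate $(Y_s)_{s\le1}$ from $y$, and set $\bar z=0$.
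2. For $k=k_0,\dots,k_1-1$, start a stage with $(t,h)=(t_k,h_k)$. Independently draw $z_j$ from the $j$th surrogate for $0\le j<m$. Replace $\bar z$ by $\frac1m\sum_jz_j$.
3. Start a final stage with $(t,h)=(1,0)$, and return one draw from its zeroth surrogate.

**Theorem 3.4.** *Suppose that*
$$I(1)\le D,\qquad \mu(1-\delta)-\mu(1+\delta)\le\delta D\quad\text{for all }\delta\in\{\tfrac12,\tfrac14,\dots\}\text{ with }\delta\ge H/\sqrt D. \tag{3.1}$$
*Then Algorithm 1 has cost at most $5m\ell$ and error at most $\varepsilon+2\,\mathbb P(\|X\|^2>S)$.*

*Proof.* See Appendix A. ∎

Condition (3.1) excludes an abrupt drop in the estimation error near the given noise level. Overlaps in Bayesian inference are known to concentrate after a small random perturbation of the observations [24]. We need exponential tail bounds for arbitrary priors, and Lemma A.1 supplies them.

**Remark 3.5.** Let $I(1)\le\mathcal I$ with $\mathcal I\ge1$. By (2.2), condition (3.1) always holds with $H=1$ and $D=16\mathcal I^2$. Hence the cost is at most nearly quadratic in $\mathcal I$ at every fixed, known noise level.

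### 3.3. Optimality

**Theorem 3.6.** *There are absolute constants $p,c_*>0$, with $1/p$ an integer, such that the following holds as $s\to\infty$. Let $N=s/p$ and $M=8s$, and let $F$ have independent standard Gaussian entries. Let $x_i\mid\theta_i\sim\mathcal N(0,\theta_i)$ independently, with independent $\theta_i\sim\operatorname{Bernoulli}(p)$. Let $\nu$ be log-uniform on $[\nu_*/2,\nu_*]$, where $\nu_*=p^2s/51200$.*

1. *With probability tending to one, $F$ satisfies $I(x;y\mid\nu)\le Cs$ and $\mathbb E\|Fx\|^2/\nu\le Cs$. On the same event, with $D_\theta=\operatorname{diag}(\theta)$, all priorconditioned matrices $I_N+\nu^{-1}D_\theta^{1/2}F^TFD_\theta^{1/2}$ have condition number at most $C$.*
2. *The error of every sampler of cost at most $c_*s$, averaged over $F$, tends to one. This holds even if the sampler is given $\nu$.*

*Proof.* See Appendix C. ∎

Thus Theorem 3.1 is optimal in $\mathcal I$ up to logarithms. The construction lies in the regime where sparse regression is statistically possible but believed to be computationally hard [25]. The proof uses a truncated likelihood argument in the spirit of [26].

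## 4. Summary

At fixed accuracy, the worst-case number of forward and adjoint solves needed to sample the posterior of (1.1) equals the expected information gain, up to logarithms. The upper bound applies to every prior, including the hierarchical models of [1] with general transforms and unknown noise variance.

The result concerns solves only. Drawing from the surrogates may be expensive for nonconvex priors, and the initial fit in Appendix B uses exponentially many prior draws. The powers of the logarithms and of $1/\varepsilon$ are large, and we make no claim of practical efficiency. The error guarantee is an average over data from the model. Finally, the lower bound uses a two-point hyper-prior, so particular generalized gamma hyper-priors may admit cheaper samplers.

## Appendix A. Proof of Theorem 3.4

There are at most $\ell$ stages, which gives the cost bound. To bound the error, we first prove two general lemmas. We then analyze an idealized sampler and couple it to Algorithm 1.

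Constants $C$ do not depend on $C_0$. We write *w.h.p.* for "outside an event of probability at most $C\ell/\kappa$". We use the standard bounds $\mathbb P(\chi^2_m\ge2m)\le e^{-m/11}$ and $\mathbb P(\chi^2_m\le m/2)\le e^{-m/11}$.

### Overlaps and random likelihoods

**Lemma A.1.** *Let $p$ be a probability measure on $\mathbb R^M$ and let $h>0$. Define*
$$L(u)=\int e^{\langle u,v\rangle-h\|v\|^2/2}\,p(dv),\qquad \phi(u)=\mathbb E\log L(hu+B_h).$$
*Then for every $u\in\mathbb R^M$,*
$$\int\exp\Big(\tfrac12\big[h\langle u,v\rangle-\phi(u)-\phi(v)\big]\Big)\,p(dv)\le1 .$$

*Proof.* The function $\log L$ is convex and at most $\|\cdot\|^2/(2h)$, so $\phi$ is finite and continuous.

Let $q$ have bounded support and $\mathrm{KL}(q\|p)<\infty$. Apply Section 2.4 to a signal $V\sim q$. Let $J$ be its mutual information at time $h$, and let $B'$ be its innovation process. Then $B_h'\sim\mathcal N(0,hI_M)$, $I(V;B_h')\le J$, and
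$$\mathbb E\langle V,B_h'\rangle=\int_0^h\mathbb E\|V-\hat V_s\|^2ds=2J.$$
Apply the variational principle to $\log L(hu+B_h')$ with the test measure $\operatorname{Law}(V\mid B_h')$. Averaging gives
$$\phi(u)\ge h\,\mathbb E\langle u,V\rangle+2J-\tfrac h2\mathbb E\|V\|^2-J-\mathrm{KL}(q\|p).$$

Let $Q$ and $P$ be the laws of the observation at time $h$ for signals drawn from $q$ and $p$. By (2.3) and data processing,
$$\tfrac h2\mathbb E\|V\|^2-J=\mathrm{KL}\big(Q\|\mathcal N(0,hI_M)\big)=\mathrm{KL}(Q\|P)+\mathbb E\phi(V)\le\mathrm{KL}(q\|p)+\mathbb E\phi(V).$$
Hence $\mathbb E[h\langle u,V\rangle-\phi(u)-\phi(V)]\le2\,\mathrm{KL}(q\|p)$. The variational principle bounds the asserted integral over every ball by one, and monotone convergence completes the proof. ∎

For a probability measure $q$ on $\{v:t\|v\|^2\le4\rho\}$, define
$$\Lambda(q)=\log\iint\exp\big(17t^2\langle v,v'\rangle^2/m\big)\,q(dv)\,q(dv').$$

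**Lemma A.2.** *Let $n\le2m$ and $0<a_i\le t/m$. For independent standard Gaussian vectors $g_i$, put*
$$u_i(v)=f(\sqrt{a_i}\langle g_i,v\rangle)\,e^{a_i\|v\|^2/2},\qquad Z=\int\prod_{i\le n}u_i\,dq .$$

1. *If $\Lambda(q)\le1$, then $\mathbb E(Z-1)^2\le2\Lambda(q)+C/m$.*
2. *With probability at least $1-3/\kappa$, we have $Z\ge\kappa^{-3}e^{-\Lambda(q)}$.*

*Proof.* For fixed $v$, the argument of $f$ exceeds $1/2$ in modulus with probability at most $2e^{-m/(32\rho)}\le m^{-4}$. Comparing $f$ with the cosine therefore gives
$$|\mathbb Eu_i(v)-1|\le m^{-3},\qquad \big|\mathbb Eu_i(v)u_i(v')-\cosh(a_i\langle v,v'\rangle)\big|\le m^{-3}. \tag{A.1}$$
Write $\omega=t\langle v,v'\rangle$. The hyperbolic cosine is at most $e^{\omega^2/(2m^2)}$, and also at most $1+\omega^2/m^2$. Multiplying over $i$ proves the first claim.

For the second claim, let $Z_i$ be the mass of $\prod_{l\le i}u_l\,q$, and let $q_i$ be its normalization (or $q$ if $Z_i=0$). Put $O_i=\iint(\omega^2/m)\,dq_i\,dq_i$. By (A.1),
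$$(1+m^{-3})^{-i}\iint\prod_{l\le i}u_l(v)u_l(v')\,\exp\Big(\big(17-\tfrac i{2m}\big)\frac{\omega^2}m\Big)\,dq\,dq$$
is a supermartingale. By Ville's and Jensen's inequalities, with probability at least $1-1/\kappa$,
$$2\log Z_i+16\,O_i\le\Lambda(q)+\log\kappa+1\qquad\text{for all }i. \tag{A.2}$$

Let $U_i=\int u_i\,dq_{i-1}$. If $U_i<1/2$, the argument of $f$ exceeds $1/2$ in modulus on a set of $q_{i-1}$-measure at least $1/3$. By Markov's inequality, all $U_i$ are therefore at least $1/2$, except with probability $6m^{-3}$.

For $U\ge0$ we have $1/\max(U,\frac12)\le1-(U-1)+2(U-1)^2$. By (A.1), the conditional expectation of $1/\max(U_i,\frac12)$ given the earlier probes is thus at most $\exp(2O_{i-1}/m+7m^{-3})$. Outside a further event of probability $1/\kappa$, Ville's inequality gives
$$\Theta:=\max_{0\le i\le n}(-\log Z_i)\le4\max_iO_i+\log\kappa+1 .$$
Inserting (A.2) yields $\Theta\le\frac12\Theta+\frac14\Lambda(q)+\frac54(\log\kappa+1)$. Hence $\Theta\le\Lambda(q)+3\log\kappa$. ∎

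### The ideal sampler

The *ideal sampler* is Algorithm 1 with every $\Omega_j$ replaced by
$$\Omega^\circ=\{z:\ z\text{ passes the norm test and }t\|v\|^2\le4\rho\}.$$
It is used only in the analysis. Give its final stage the index $k_1$, and let $c_k$ be the value of $c$ in stage $k$. The center $c_k$ depends only on $Y$ up to time $t_k$ and on independent randomness.

Put $\delta_k=h_k/t_k$. Then $\delta_k=1$ for $k<0$, and in all stages
$$\delta_{k+1}\ge\delta_k/3,\qquad \delta_k^2D\ge1,\qquad \delta_{k_1}^2D\le16H^2.$$
Define the event
$$\mathcal S_k=\{t_k\|c_k-\hat X_{t_k}\|^2\le\delta_k\tau\}.$$
By (2.2), $t_k\|X-\hat X_{t_k}\|^2\le2\kappa D$ except with probability $1/\kappa$. Outside this exceptional event, $\|X\|^2\le S$ implies $\mathcal S_{k_0}$. Likewise, $\mathcal S_k$ implies
$$t\|X-c_k\|^2\le\rho/4, \tag{A.3}$$
where $t\le2t_k$ is the start time of stage $k$.

**Lemma A.3.** *Let $t'=t+h$ be the end time of stage $k\le k_1$. There is a set $\mathcal G\subset\Omega^\circ$, determined by $c_k$, $Y_{t'}$, and the probes $g''$, such that*
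$$\mathbb E[p_{t'}(\mathcal G^c);\mathcal S_k]\le3\ell/\kappa .$$
*Whenever $p_{t'}(\mathcal G)\ge1/2$, the law $q$ of $v$ under $p_{t'}(\cdot\mid\mathcal G)$ satisfies $\Lambda(q)\le C\delta_k^2D/\kappa^2$.*

*Proof.* Let $\mathcal G_0$ consist of the points that pass the norm test and satisfy $t\|v\|^2\le\rho$. Since $p_{t'}$ is the conditional law of $x$, (A.3) and the chi-squared bound give $\mathbb E[p_{t'}(\mathcal G_0^c);\mathcal S_k]\le2/\kappa$. For $k<0$, take $\mathcal G=\mathcal G_0$ and use $\Lambda(q)\le17\rho^2/m$.

Now let $k\ge0$. Consider the at most $\ell$ scales $\sigma\in\{h_k,2h_k,4h_k,\dots,1/4\}$. Let $\phi_\sigma$ be the function of Lemma A.1 for time $\sigma$ and the law of $v$ under $p_{t'}$. Apply (2.3) conditionally at time $t'$. Since $t_k\ge1-2\sigma$, (2.2) and (3.1) give
$$\mathbb E[\phi_\sigma(X-c_k)_+;\mathcal S_k]\le1+\frac\sigma2\Big(\frac{\delta_k\tau}{t_k}+\mu(t_k)-\mu(1+\sigma)\Big)\le1+\frac\sigma2(4\sigma\tau+2\sigma D)\le4\sigma^2\tau .$$
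Put $V=4\kappa\tau$ and
$$\mathcal G=\{z\in\mathcal G_0:\ \phi_\sigma(v)\le V\sigma^2\text{ for all scales }\sigma\}.$$
Markov's inequality proves the first claim.

Write $\omega=\langle v,v'\rangle$. Each moment $\iint\omega^n\,dq\,dq=\|\int v^{\otimes n}dq\|^2$ is nonnegative. Lemma A.1 therefore gives
$$\iint\cosh(\sigma\omega/2)\,dq\,dq\le\iint e^{\sigma\omega/2}\,dq\,dq\le2e^{V\sigma^2}.$$
On $\mathcal G$ we have $|\omega|\le2\rho\le2V$. Hence either $|\omega|<8Vh_k$, or $8V\sigma\le|\omega|<16V\sigma$ for one of the scales. In both cases,
$$e^{\omega^2/(256V)}\le e^{Vh_k^2}+\sum_\sigma2e^{-3V\sigma^2}\cosh(\sigma\omega/2).$$
Since $Vh_k^2\ge1$, the right side has integral at most $e^{2Vh_k^2}$. Jensen's inequality now gives
$$\Lambda(q)\le\frac{17\cdot256\,V}{m}\cdot2Vh_k^2\le\frac{C\delta_k^2D}{\kappa^2}.\qquad∎$$

**Lemma A.4.** *For $k_0\le k<k_1$, we have $\mathbb P(\mathcal S_k\setminus\mathcal S_{k+1})\le C\ell/\kappa$.*

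*Proof.* Work on $\mathcal S_k$. Write $c=c_k$, $\delta=\delta_k$, $t'=t+h$, and $a=\delta^2D\ge1$. Define
$$Z(s)=\int e^{\langle Y_s-sc,v\rangle-s\|v\|^2/2}d\pi,\qquad \tilde Z_j=\int_{\Omega^\circ}w_j\,d\pi,\qquad \Delta_j=Y_{s_{j+1}}-Y_{s_j}-\eta c .$$
Let $\tilde v_j$ be the mean of $v$ under the $j$th ideal surrogate.

*Step 1: The normalizing constants.* By (A.1) and Markov's inequality, $\tilde Z_0\le2\kappa Z(t)$ w.h.p. The measure $q$ of Lemma A.3 is independent of the probes $g,g'$, and $p_{t'}(\mathcal G)\ge1/2$ w.h.p. Restricting the integral to $\mathcal G$ and applying Lemma A.2 gives $\tilde Z_m\ge\frac12\kappa^{-3}e^{-a}Z(t')$ w.h.p. Therefore
$$\log\frac{Z(t')}{Z(t)}\le\log\frac{\tilde Z_m}{\tilde Z_0}+a+5\log\kappa . \tag{A.4}$$

*Step 2: Their growth.* Condition on $X$ and the past, with (A.3) in force. Then $\Delta_j\sim\mathcal N(\eta(X-c),\eta I_M)$, and $g_{j+1}'$ is a fresh probe. Put
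$$\Gamma_j=\langle\tilde v_j,\Delta_j\rangle-\tfrac\eta2\|\tilde v_j\|^2 .$$
By (A.1) and Gaussian integration, the conditional expectation of $e^{-\Gamma_j}\tilde Z_{j+1}$ is at most
$$(1+m^{-3})\int_{\Omega^\circ}e^{\eta\langle X-c-\tilde v_j,\ v-\tilde v_j\rangle}\,w_j\,d\pi .$$
The exponent has mean zero under the surrogate and modulus at most $10\delta\rho/m$. Hoeffding's lemma bounds the integral by $\tilde Z_j\exp(50\delta^2\rho^2/m^2)$. Since $50\delta^2\rho^2/m+m^{-2}\le a$, Ville's inequality gives, w.h.p.,
$$\log\frac{\tilde Z_m}{\tilde Z_0}\le\sum_{j<m}\Gamma_j+a+\log\kappa . \tag{A.5}$$

*Step 3: The surrogate means.* Put $\hat v=\hat X_t-c$, $d_j=\tilde v_j-\hat v$, and $\Delta_j^\circ=\Delta_j-\eta\hat v$. We now condition on the observations up to time $t$, the center, and the probes, but not on $X$. Relative to independent $\mathcal N(0,\eta I_M)$ vectors, the sequence $(\Delta_j^\circ)$ has density
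$$L^\circ=\frac{Z(t')}{Z(t)}\exp\Big(-\Big\langle\hat v,\sum_j\Delta_j\Big\rangle+\frac h2\|\hat v\|^2\Big).$$
Let $\mathcal E=\sum_j\big(\langle d_j,\Delta_j^\circ\rangle-\frac\eta2\|d_j\|^2\big)$. Inequalities (A.4) and (A.5) give
$$\log L^\circ\le\mathcal E+2a+6\log\kappa .$$
Each $d_j$ depends only on earlier increments. Changing measure to independent Gaussian increments thus shows that
$$\mathbb E\Big[\frac1{L^\circ}\exp\Big(\frac{\mathcal E}2+\frac\eta8\sum_j\|d_j\|^2\Big)\Big]=1.$$
Markov's inequality now yields, w.h.p.,
$$\eta\sum_j\|d_j\|^2\le4\log L^\circ+8a+32\log\kappa .$$

We have $t(\mu(t)-\mu(t'))\le2\delta D$, by (2.2) if $k<0$ and by (3.1) if $k\ge0$. Thus (2.3) gives $\mathbb E(\log L^\circ)_+\le a+1$, and $\log L^\circ\le2\kappa a$ w.h.p. Consequently $\eta\sum_j\|d_j\|^2\le9\kappa a$.

*Step 4: The new center.* We have
$$c_{k+1}-\hat X_{t'}=\frac1m\sum_jd_j+\frac1m\sum_j\big(v(z_j)-\tilde v_j\big)+(\hat X_t-\hat X_{t'}).$$
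After multiplication by $t$, the squared norms of these three terms are w.h.p. at most $9\kappa\delta D$, $\kappa\delta D$, and $2\kappa\delta D$. The first bound follows from Step 3 and convexity. The other two follow from Markov's inequality, since the corresponding expectations are at most $4\rho/m$ and $2\delta D$. As $t'\le2t$,
$$t'\|c_{k+1}-\hat X_{t'}\|^2\le60\kappa\delta D\le\delta_{k+1}\tau .\qquad∎$$

**Lemma A.5.** *The ideal sampler has error at most $\mathbb P(\|X\|^2>S)+CH\ell^2/\kappa$.*

*Proof.* By Lemma A.4, $\mathcal S_{k_1}$ fails with probability at most $\mathbb P(\|X\|^2>S)+C\ell^2/\kappa$.

In the final stage, condition on $Y$, the center, and $g''$. Let $\alpha=p_1(\mathcal G^c)$ and suppose $\alpha\le1/2$. The output is drawn from the normalization of
$$\zeta=1_{\Omega^\circ}\prod_{i\le m}u_i\;p_1,$$
where $u_i$ is as in Lemma A.2 with $a_i=1/m$.

Normalizing changes $\zeta$ by $|\zeta(\mathbb R^N)-1|$ in $L^1$. Split this mass between $\mathcal G$ and its complement. Lemmas A.2 and A.3, together with (A.1), give
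$$\mathbb E_g|\zeta(\mathbb R^N)-1|\le3\alpha+CH/\kappa,\qquad \|\mathbb E_g\zeta-p_1\|_{1}\le\alpha+C/m .$$
Hence the output law is within $4\alpha+CH/\kappa$ of $p_1$. This bound is trivial if $\alpha>1/2$. Average it using Lemma A.3. Since $p_1$ depends only on $y$, convexity of total variation proves the claim. ∎

### Coupling to the actual sampler

**Lemma A.6.** *Algorithm 1 and the ideal sampler can be coupled so that their outputs differ with probability at most $\mathbb P(\|X\|^2>S)+C\ell^2/\kappa$.*

*Proof.* Use the same $Y$ and probes, and couple corresponding draws maximally. By Lemma A.4, we may work on the event that $\|X\|^2\le S$ and (A.3) holds in every ideal stage.

Consider a stage in which the centers agree, and put
$$\Xi(z)=\sup_{s\le4t}|\langle B_s,Az-X\rangle|,\qquad \xi_j=\langle B_{s_j},X-c\rangle .$$
Assume inductively that $|\xi_j|\le m/80$ for all $j$. In the first stage this holds w.h.p., because $c=0$ and $t\|X\|^2\le1$. We have
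$$\langle Y_{s_j}-s_jc,v\rangle=s_j\langle X-c,v\rangle+\langle B_{s_j},Az-X\rangle+\xi_j,$$
and the first term has modulus at most $2\rho$ on $\Omega^\circ$. Hence
$$\mathcal C=\{z\in\Omega^\circ:\Xi(z)\le m/80\}$$
is contained in every $\Omega_j$. The following estimates for the measures $e^{-\xi_j}w_j\pi$ hold w.h.p., simultaneously in $j$.

*(i) The mass of $\Omega^\circ$ is at least $e^{-9\rho}$.* Let $\mathcal B=\{z:t\|Az-X\|^2\le\rho/4\}$. By (2.4), w.h.p.,
$$\pi(\mathcal B)\ge e^{-5\kappa D}-e^{-\rho/4}\ge e^{-\rho}.$$
This set depends only on $X$, and its points satisfy $t\|v\|^2\le\rho$ under (A.3). Except with probability $1/\kappa$, a point drawn from $\pi(\cdot\mid\mathcal B)$ has all of these properties:

- It passes the norm test and satisfies $\Xi\le\rho$.
- All arguments of $f$ have modulus at most one.
- The squares of these arguments sum to at most $4\rho$.

By Markov's inequality, w.h.p. at least half of the mass of $\mathcal B$ has these properties. The claim follows from $\cos u\ge e^{-u^2}$ for $|u|\le1$.

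*(ii) The mass of $\Omega^\circ\setminus\mathcal C$ is at most $e^{59\rho-m/80}$.* Points of $\Omega^\circ$ satisfy $t\|Az-X\|^2\le7\rho$. For each point of this larger ball, the reflection principle gives $\mathbb E[e^{2\Xi}\mid X]\le4e^{56\rho}$. Hence $\int_{\Omega^\circ}e^{2\Xi}d\pi\le e^{57\rho}$ w.h.p. On $\Omega^\circ\setminus\mathcal C$, the weight is at most $e^{2\rho+2\Xi-m/80}$.

*(iii) The mass of $\Omega_j\setminus\Omega^\circ$ is at most $\kappa e^{m/16-m/11}$.* A point with $t\|v\|^2>4\rho$ passes the norm test with probability at most $e^{-m/11}$. The set of such points that pass therefore has prior mass at most $\kappa e^{-m/11}$ w.h.p. On $\Omega_j$, the weight is at most $e^{m/20+m/80}=e^{m/16}$.

Since $m/\rho\ge\kappa^5/C$, both surrogates give $\mathcal C$ probability at least $1-m^{-2}$. They agree conditionally on $\mathcal C$. Thus w.h.p. all draws in the stage coincide and lie in $\mathcal C$.

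The function $\Xi$ is convex, so the new center also satisfies $\Xi\le m/80$. The next stage ends by time $4t$, which closes the induction. ∎

Lemmas A.5 and A.6 prove Theorem 3.4 once $C_0$ is large enough. ∎

## Appendix B. Proof of Theorem 3.1

We draw an auxiliary variance $\nu_0$ slightly below $\nu$ and treat the excess noise as part of the unknown. This produces a problem with known noise variance.

We may assume that $\varepsilon$ is below a small absolute constant. Put
$$D_1=5\mathcal I/\varepsilon,\qquad D_2=b^2D_1/\varepsilon^2,\qquad \ell_1=\log(bS\mathcal I/\varepsilon).$$
If $M\le2D_2$, assemble $F$ with $M$ products and sample exactly. Otherwise, let $U$ be independent and uniform on $[0,D_2/M]$, and set $\nu_0=\nu e^{-U}$.

### A rough fit

Write $Q(z)=\|y-Fz\|^2$ and $d(z)=\|F(z-x)\|^2$. Form a list consisting of $0$ and $\lceil e^{2D_1}\rceil$ independent prior draws. Except with probability $C\varepsilon$, the following statements hold.

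- Some entry has $d\le2D_1\nu$. Indeed, by (2.4) and Markov's inequality, such points have prior mass at least $e^{-D_1}/2$.
- Every entry satisfies $|Q(z)-Q(x)-d(z)|\le d(z)/2+16D_1\nu$. This follows from a union bound for the Gaussian variables $\langle e,F(z-x)\rangle$.
- A Gaussian sketch with $CD_1$ rows, obtained by as many adjoint products, gives $\|F(z-z')\|^2$ to within one percent for all pairs of entries. This is the Johnson–Lindenstrauss lemma.
- We have $d(0)\le S\nu$.

Given an entry $z$, compute $F^T(y-Fz)$. The identity
$$Q(z')=Q(z)-2\langle F^T(y-Fz),z'-z\rangle+\|F(z'-z)\|^2$$
and the sketch then approximate every $Q(z')$ to within $(d(z)+d(z'))/50$. Let $z^+$ minimize this approximation over the list. Comparing it with an entry having $d\le2D_1\nu$ gives
$$d(z^+)\le d(z)/12+CD_1\nu .$$
Starting from $0$, after $\lceil\ell_1\rceil$ repetitions we obtain an entry $z_*$ with $|Q(z_*)-Q(x)|\le CD_1\nu$.

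### Drawing the auxiliary variance

Draw independent $\chi'\sim\chi_M^2$ and $U'\sim U$, and put $\hat\nu_0=e^{-U'}Q(z_*)/\chi'$. We claim that $(y,\hat\nu_0)$ and $(y,\nu_0)$ are within $C\varepsilon$ in total variation.

Write $Q(x)=\nu\chi$, where $\chi\sim\chi_M^2$ is independent of $(x,\nu,e/\|e\|)$. Shifting a unimodal density bounded by $b$ by an amount $u$ moves it by at most $b|u|$ in total variation. Hence the laws of $(Q(x),\chi)$ and $(Q(x),\chi')$ differ by at most
$$b\,\mathbb E|\log(\chi/\chi')|\le Cb/\sqrt M\le C\varepsilon .$$
The data $y$ are a function of $(x,e/\|e\|,Q(x))$. The same bound therefore holds for $(y,\nu)$ and $(y,Q(x)/\chi')$.

Outside an event of probability $C\varepsilon$, replacing $Q(x)$ by $Q(z_*)$ shifts the logarithm by at most $CD_1/M$. The uniform variable absorbs this shift with total variation error $CD_1/D_2\le C\varepsilon$. This proves the claim.

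It thus suffices to sample $x$ given $(y,\nu_0)$, and to run that sampler on $(y,\hat\nu_0)$.

### The augmented problem

Write $e=e_1+e_0$, where $e_0\sim\mathcal N(0,\nu_0I_M)$ and $e_1\sim\mathcal N(0,(\nu-\nu_0)I_M)$ are independent given $(\nu,\nu_0)$. Conditionally on $\nu_0$, we have a linear inverse problem with unknown $(x,e_1)$, operator $[F,I_M]$, and known noise variance $\nu_0$. Apply Algorithm 1 with
$$H=\ell_1/\varepsilon,\qquad D=16H^2D_2,\qquad S'=4S+4D_2/\varepsilon$$
and return the $x$-component. The total cost has the stated form.

It remains to verify the hypotheses of Theorem 3.4, except with probability $C\varepsilon$ over $\nu_0$. Let $X=(Fx+e_1)/\sqrt{\nu_0}$, $I(s)$, and $\mu(s)$ refer to the augmented problem. Since $\mathbb E\|e_1\|^2/\nu_0\le2D_2$, we have $\mathbb P(\|X\|^2>S')\le2\varepsilon$. The chain rule and the independence of $x$ from $(\nu,\nu_0)$ give
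$$\mathbb E\,I(1)\le I(x;y\mid\nu)+I(e_1;y\mid x,\nu_0)\le\mathcal I+D_2 .$$
By Markov's inequality and (2.2), this settles the first condition in (3.1), as well as the second for $\delta=1/2$.

Now let $\delta\le1/4$. For the original problem with known precision $T=1/\nu$, let $J(T)$ be the mutual information and $\mathsf m(T)$ the minimum mean square error for $Fx$. Two independent observations at precision $T$ are equivalent to one at precision $2T$, so $J(2T)\le2J(T)$. Thus the event $\mathcal A=\{J(1/\nu_0)\le D_1\}$ has probability at least $1-\varepsilon$. It implies $J(T)\le D_1$.

*Revealing $\nu$.* Let $\mu^*(s)$ be the minimum mean square error for $X$ when $\nu$ is also given. With $\gamma=\nu/\nu_0-1\le1$, Gaussian conditioning yields
$$\mu^*(s)=\frac{M\gamma}{1+s\gamma}+\frac{\mathsf m(T_s)}{\nu_0(1+s\gamma)^2},\qquad T_s=\frac{s(1+\gamma)}{1+s\gamma}\,T .$$
Since $T_s$ lies between $sT$ and $T$, on $\mathcal A$ we have
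$$\mu^*(1-2\delta)-\mu^*(1+2\delta)\le C\delta D_2+2T\big[\mathsf m((1-2\delta)T)-\mathsf m((1+2\delta)T)\big].$$

Set $\psi(u)=e^u\mathsf m(e^u)$, which is at most $4D_1$ at all points involved. Up to $C\delta D_1$, the last term equals twice
$$\psi\big(\log T+\log(1-2\delta)\big)-\psi\big(\log T+\log(1+2\delta)\big).$$
That term is nonnegative, so we may enlarge $\mathcal A$ to the half-line $\{J(T)\le D_1\}$ when averaging it. The density of $\log T$, restricted to this half-line, is still unimodal and bounded by $b$. Moving the two shifts onto the density bounds the expectation by $Cb\delta D_1$. Therefore
$$\mathbb E[\mu^*(1-2\delta)-\mu^*(1+2\delta);\mathcal A]\le C\delta D_2 . \tag{B.1}$$

*Hiding $\nu$ again.* Let $\bar\mu(s)=\mathbb E[\mu^*(s)\mid\nu_0]\le\mu(s)$. By (2.2) and the chain rule,
$$\mathbb E\int_{1-2\delta}^{1-\delta}(\mu-\bar\mu)\,ds\le2I(\nu;y\mid\nu_0)\le2I(\nu;y\mid x,\nu_0)\le C\ell_1 .$$
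For the last bound, divide the possible values of $\log\nu$ given $\nu_0$ into $\lceil D_2\rceil$ intervals of length at most $1/M$. Within each interval, the laws $\mathcal N(0,\nu I_M)$ have pairwise relative entropy at most one. The information is thus at most $\log\lceil D_2\rceil+1$.

Both $\mu$ and $\bar\mu$ are nonincreasing. Together with (B.1), this gives
$$\mathbb E[\mu(1-\delta)-\mu(1+\delta);\mathcal A]\le C(\delta D_2+\ell_1/\delta)\le C\ell_1\delta D_2$$
for $\delta\ge H/\sqrt D=1/(4\sqrt{D_2})$. There are at most $C\ell_1$ such dyadic values. By Markov's inequality, the probability that $\mathcal A$ holds and one of them violates (3.1) is at most $C\ell_1^2/H^2\le C\varepsilon$. Averaging Theorem 3.4 over $\nu_0$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.6

With probability tending to one, $\|F\|^2\le9N$, and hence $\|F\|^2/\nu\le C$. Part 1 follows from this and the log-determinant bound of Remark 3.3.

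For part 2, fix $\nu$; all estimates below are uniform in it. Let $\mathcal T$ be the set of $2s$-sparse vectors $x$ with $0.9s\le\|x\|^2\le1.1s$ and $\sum_{|x_i|>4}x_i^2\le s/100$. With probability tending to one, $x\in\mathcal T$ and $\|y\|^2\le4Ms$.

### Posterior draws are close to the truth

A standard Gaussian $8s\times4s$ matrix has smallest singular value at most $a\sqrt M$ with probability at most $(2ea)^{4s}$ [27, Proposition 10.4]. Take $a=p/8$ and a union bound over the at most $(e/4p)^{4s}$ supports. With probability tending to one, $\|Fz\|\ge a\sqrt M\|z\|$ for all $4s$-sparse $z$.

If $x'$ is a posterior draw, then $(F,x',y)$ has the same law as $(F,x,y)$. With probability tending to one, both $x$ and $x'$ are thus $2s$-sparse with squared residual at most $2M\nu$. In that case,
$$\|x-x'\|^2\le8\nu/a^2\le s/100. \tag{C.1}$$

### A fixed subspace rarely comes close to the truth

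We claim that every subspace $\mathcal W$ of dimension at most $k$ satisfies
$$\mathbb P\big(x\in\mathcal T,\ \operatorname{dist}(x,\mathcal W)^2\le s/2\big)\le5^kp^{s/1600}. \tag{C.2}$$
On this event, the projection of $x$ onto $\mathcal W$ has squared norm at least $0.4s$. Fix a $\frac12$-net of the unit sphere of $\mathcal W$ with at most $5^k$ points. Some $w$ in the net then has $\langle w,x\rangle\ge0.3\sqrt s$.

Coordinates with $|x_i|>4$ contribute at most $0.1\sqrt s$ to this inner product. So do the remaining coordinates with $|w_i|>40/\sqrt s$, since there are at most $s/1600$ of them. What is left is a sum of independent centered variables, each bounded by $160/\sqrt s$, with total variance at most $p$. By Bennett's inequality, it reaches $0.1\sqrt s$ with probability at most $(ep/16)^{s/1600}$. This proves (C.2).

### Adaptive products do not help

Condition on the sampler's internal randomness. Append $F\hat x$ as a last product, and let $k\le c_*s+1$ bound the total number of products. Let $\mathcal W_j$ be the span of the vectors to which $F$ is applied among the first $j$ products.

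Suppose that $x\in\mathcal T$ and $\|\hat x-x\|^2\le s/2$. Then there is a first index $j\ge1$ with $\operatorname{dist}(x,\mathcal W_j)^2\le s/2$. Let $E_j$ be the event that $x\in\mathcal T$ and $j$ is the first such index. With $\varphi_\nu$ denoting the noise density,
$$\mathbb P(E_j,\ \|y\|^2\le4Ms)=\int_{\|u\|^2\le4Ms}\mathbb E\big[\varphi_\nu(u-Fx)1_{E_j}\big]\,du .$$
Inside the integral, the sampler runs on the fixed data $u$, so its behavior is independent of $x$.

The event $E_j$ is determined by $x$ and the first $j-1$ answers. Given these, $Fx$ is Gaussian with covariance $\operatorname{dist}(x,\mathcal W_{j-1})^2\,\Pi$. Here $\Pi$ projects onto the orthogonal complement of the earlier adjoint queries, and has rank at least $M-k$. On $E_j$, the conditional expectation of $\varphi_\nu(u-Fx)$ is therefore at most $(\pi s)^{-M/2}(s/2\nu)^{k/2}$.

The domain of integration has volume at most $(8\pi es)^{M/2}$. Using (C.2), we obtain
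$$\sum_{j\le k}\mathbb P(E_j,\ \|y\|^2\le4Ms)\le k\,\big[(8e)^4p^{1/1600}\big]^s\,(C/p)^k .$$
Choose $p$ so that the bracket is at most $e^{-2}$, and then $c_*$ so that $(C/p)^{c_*}\le e$. The right side tends to zero, so $\|\hat x-x\|^2>s/2$ with probability tending to one.

Both $\hat x$ and $x'$ are conditionally independent of $x$ given $(F,y)$. Comparing with (C.1) shows that the expected total variation distance between their conditional laws tends to one. ∎
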